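\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{Rotting infinitely many-armed bandits with an arbitrary law of decay:\\ Bayes optimality up to a constant, without the prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study infinitely many-armed bandits in which each arm has its own non-increasing curve of mean rewards in $[0,1]$, drawn independently from an arbitrary law $P$. Let $R_T^*(P)$ be the least regret over $T$ steps of a learner who knows $P$. For Gaussian noise, we determine $R_T^*(P)$ up to universal constant factors, for every $P$ and every $T$. The answer is expressed through a source coding problem, in which one encodes when and how strongly an arm rots. We then give one policy that knows nothing about $P$ and has regret at most $C R_T^*(P)+C\sqrt T\log^3T$ for all $P$, where $C$ is universal. An additive term of order $\sqrt T$ is unavoidable. The guarantee is specific to rotting: for non-decreasing curves, every policy has linear regret on some law whose optimal regret is $\tilde O(\sqrt T)$.
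\end{abstract}

\section{Introduction}

A learner has an unlimited supply of options, each of which loses value as it is used. Rewards are noisy, and the learner must keep deciding whether to continue with an option or try another. Kim, Vojnovi\'c and Yun \cite{KVY22} introduced this problem as the rotting infinitely many-armed bandit. They assumed that initial mean rewards are uniform on $[0,1]$ and that each pull lowers a mean by at most $\varrho$, and they found the worst-case regret to be $\max\{\varrho^{1/3}T,\sqrt T\}$ up to logarithmic factors. They asked whether the learner needs to know $\varrho$, and what happens for other distributions of initial means. Later work treated both questions in the worst case over classes described by a tail exponent and a rotting budget \cite{KVY24,SK25}.

Both are instances of a broader question: \emph{what is it worth to know how arms are generated and how they rot?} Real options differ in how they decay. Some fade slowly, some collapse at a predictable age, and a few last. Early behavior may also predict late behavior. A learner who knows the population can exploit all of this, and its regret can be far below any bound in terms of a maximum rate.

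We answer the question for every population. Each arm draws its whole reward curve from a law $P$, and we assume only that curves are non-increasing with values in $[0,1]$. We show that knowing $P$ is worth at most a universal constant factor in regret, plus $\tilde O(\sqrt T)$.

This holds even when $P$ cannot be learned, for instance when the optimal policy relies on arms so rare that it expects to find just one. The reason is that a rotting arm that is good late in its life was good all along, so its early losses look like pure noise. The learner therefore needs no examples of good arms. It only has to learn where the bad arms reveal themselves, and its own losses show this.

\subsection{Summary of our contributions}

We define an explicit quantity $\Phi_T(P)$ and prove that $c\,\Phi_T(P)\le R_T^*(P)\le C\,\Phi_T(P)$ under Gaussian noise (Theorems~\ref{thm:lower} and~\ref{thm:known}). These bounds contain no logarithmic factor and no additive term. The lower bound rests on a Kraft inequality that holds for every stopping rule.

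Our main result is a policy that takes only $T$ as input and satisfies
\[
R_T^\pi(P)\le C\,R_T^*(P)+C\sqrt T\log^3T\qquad\text{for every law }P
\]
(Theorem~\ref{thm:main}). It runs in polynomial time and never returns to a discarded arm, although the benchmark may do so.

We show that an additive term of order $\sqrt T$ is necessary, and that no comparable guarantee holds for rising rewards (Theorem~\ref{thm:limits}).

We evaluate the formula in three examples (Corollary~\ref{cor:examples}). In the first, the optimal regret is proportional to one plus the Shannon entropy of the age at which arms fail. The second gives the exact order of regret under heterogeneous rotting rates. The third closes, up to logarithms, the gap left in \cite{KVY24} for slow rotting with tail exponent below one.

\subsection{Related work}

Stationary bandits with infinitely many arms were studied in \cite{Berry,Wang,Bonald,ChanHu,Bayati}, usually under the condition that an arm is within $x$ of optimal with probability of order $x^\beta$. Bonald and Prouti\`ere \cite{Bonald} and Chan and Hu \cite{ChanHu} attain the optimal leading constant when this tail is known and the noise vanishes near the best mean. Chan and Hu also propose a prior-free variant and analyze an idealized version of it.

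Rotting with finitely many arms was studied in \cite{Levine,Seznec19,Seznec20}. There the stationary regret rates remain achievable for arbitrary non-increasing curves with bounded decrements. The learner does not have to decide how many arms to try.

The closest papers are \cite{KVY22,KVY24,SK25}. The second extends the first to all $\beta$ and to budgets on the total amount or number of rotting events, with bounds that match up to logarithms for $\beta\ge1$. For bounded rewards, Suk and Kim \cite{SK25} obtain the optimal rates up to logarithms without knowing the budgets, using knowledge of $\beta$. They also give bounds in terms of significant shifts. The last two papers allow an adaptive adversary, which we do not. We instead compete with the optimal policy on each individual law. To our knowledge, no such guarantee was known for rotting arms, even with a polylogarithmic factor.

Several of our ingredients come from earlier work. Testing one arm at a time against a threshold is the approach of \cite{KVY22}, and ending a stage when its observed regret is too large is used in \cite{SK25}. Ratios of expected payoff to expected duration underlie the Gittins index, optimal foraging and mortal bandits \cite{Gittins,Charnov,Mortal}. Reducing a policy to a single-arm rule is a standard relaxation \cite{GM07}. Trying dyadic cutoffs recalls universal restarts \cite{LSZ}, where ignorance of the distribution costs a logarithmic factor. Our tests are the one-sided sequential tests of change detection \cite{Page,Lorden}, weighted by something like a prior on the change time \cite{Shiryaev} and indexed by dyadic intervals as in multiscale detection \cite{ADH}. The lower bound uses the second moment method for mixtures \cite{Ingster}.

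\section{Problem formulation}

A \emph{gap curve} is a sequence $\Delta=(\Delta_s)_{s\ge1}$ with $0\le\Delta_1\le\Delta_2\le\dots\le1$. Arms have independent gap curves with a common law $P$. The $s$-th pull of an arm, which we call the pull at \emph{age} $s$, gives reward $1-X_s$, where $X_s=\Delta_s+\eta_s$ is the observed \emph{loss}. At each of $T\ge2$ steps, a possibly randomized policy pulls a new arm or an arm it has pulled before.

As in \cite{KVY22}, regret is measured against the mean reward $1$. Thus $R_T^\pi(P)$ is the expected sum of the gaps of the $T$ pulls of $\pi$. The hard instance of \cite{KVY22}, with means truncated at zero, is $\Delta_s=\min\{1,D+\varrho(s-1)\}$ with $D$ uniform on $[0,1]$.

In the \emph{Gaussian model}, the $\eta_s$ are independent standard normal variables, independent of the curves. We write $R_T^*(P)=\inf_\pi R_T^\pi(P)$ for the optimal regret in this model. Our upper bounds hold in the wider \emph{sub-Gaussian model}. There the pairs $(\Delta,\eta)$ are i.i.d.\ across arms and $\E[e^{\theta\eta_s}\mid\Delta,\eta_1,\dots,\eta_{s-1}]\le e^{\theta^2/2}$ for all real $\theta$.

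For a gap curve, let
\[
S_t=\Delta_1+\dots+\Delta_t,\qquad N_\delta=\#\{s:\Delta_s\le\delta\}.
\]
A \emph{dyadic interval} is a set of ages $J=\{(j-1)\ell+1,\dots,j\ell\}$ with $\ell\in\{2,4,8,\dots\}$ and $j=j(J)\ge1$. It is a \emph{witness} for $\Delta$ if $\Delta_{\min J}\ge|J|^{-1/2}$. In words, the gap has become large enough to be noticed within about $|J|$ pulls. The gaps in a witness sum to at least $\sqrt{|J|}$.

A \emph{code} assigns lengths $a_J\in[0,\infty]$ to the dyadic intervals, subject to Kraft's inequality $\sum_Je^{-a_J}\le1$. Define
\begin{align}
\Gamma_{n,a}(\Delta)&=\min\Big\{S_n,\ \inf_{J\text{ a witness for }\Delta}\big(S_{\max J}+a_J\sqrt{|J|}\big)\Big\},\label{eq:Gamma}\\
H_n(P)&=\inf_{\text{codes }a}\E\,\Gamma_{n,a}(\Delta),\nonumber\\
\Phi_T(P)&=T\inf_{\delta>0,\ 1\le n\le T}\Big\{\delta+\frac{H_n(P)}{\E[N_\delta\wedge n]}\Big\}.\nonumber
\end{align}
A ratio with denominator zero is infinite. Taking $\delta=n=1$ shows that $\Phi_T(P)\le2T$.

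Here $\Gamma_{n,a}$ represents the regret spent on one arm. Either we retire the arm at age $n$, or we reach a witness $J$ and confirm the rotting by a test with false alarm probability $e^{-a_J}$. Such a test costs about $a_J\sqrt{|J|}$. The formula for $\Phi_T$ divides the cost of an arm by the number of useful pulls that it supplies.

Throughout, $c$ and $C$ are positive universal constants that may change from line to line, $\log$ is the natural logarithm, and $[n]=\{1,\dots,n\}$.

\section{Regret lower bound}

A policy that knows $P$ may interleave arms, revisit them, and use early observations to forecast later decay. The following theorem shows that none of this improves on $\Phi_T$ by more than a constant factor.

\begin{theorem}\label{thm:lower}
In the Gaussian model, $R_T^*(P)\ge c\,\Phi_T(P)$ for every law $P$ and every $T$.
\end{theorem}

\begin{proof}[Proof sketch]
Seen from a uniformly chosen arm, a policy is a stopping rule. Say that the rule detects a curve at the first age at which the arm is much less likely to survive than under the zero curve. To each detected curve we attach a nearby witness $J$. Its size is the regret spent before detection, suitably normalized and divided by $\sqrt{|J|}$.

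By monotonicity, curves whose witnesses are far apart in position or scale have nearly orthogonal prefixes. A second moment argument then shows that at most $e^{CA}$ witnesses can have size at most $A$. A multiple of the sizes is therefore a code, and its cost \eqref{eq:Gamma} is bounded by the regret of the rule. Appendix~\ref{app:lower} gives the proof.
\end{proof}

\section{Algorithms and regret upper bounds}

Both algorithms use the same family of stopping rules. The \emph{test} $(u,g,\alpha)$ \emph{fires} at age $t>u$ if
\[
\sum_{s=u+1}^t(X_s-g/2)\ge2\alpha/g .
\]
Let $m,n\ge1$ be integers, and let $w_J\ge0$ be weights on the dyadic intervals $J\subseteq[m]$ with $\sum_Jw_J\le1/3$. The rule $\sigma(m,n,w)$ pulls an arm until it has made $n$ pulls or one of the following tests fires:
\begin{itemize}
\item the two \emph{guards} $(0,m^{-1/2},3)$ and $(m,m^{-1/2},3)$;
\item the test $(\max J,|J|^{-1/2},\log(1/w_J))$ for each $J$ with $w_J>0$.
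\end{itemize}
We also write $\sigma(m,n,w)$ for the number of pulls made.

\subsection{An algorithm knowing the law of the curves}

\begin{algorithm}[ht]
\caption{Coded Threshold Policy}\label{alg:known}
\begin{algorithmic}
\STATE Given: $\delta\in(0,1/4]$, $n\in[T]$, a code $a$
\STATE $m\leftarrow\lfloor1/(16\delta^2)\rfloor$; \ $w_J\leftarrow e^{-a_J}/3$ for $J\subseteq[m]$
\STATE Apply $\sigma(m,n,w)$ to one new arm after another until time $T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:known}
In the sub-Gaussian model, Algorithm~\ref{alg:known} has regret at most
\[
CT\Big(\delta+\frac{\E\,\Gamma_{n,a}(\Delta)}{\E[N_\delta\wedge n]}\Big).
\]
Consequently $R_T^*(P)\le C\,\Phi_T(P)$ for every $P$ and $T$.
\end{theorem}

\begin{proof}[Proof sketch]
By Kraft's inequality, an arm receives its first $N_\delta\wedge n$ pulls with probability at least $1/2$. Its expected regret up to age $m$ is $O(\E\,\Gamma_{n,a})$. The second guard limits the remaining regret to $O(\delta)$ per pull. Wald's identity finishes the argument, which is given in Appendix~\ref{app:known}.
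\end{proof}

\subsection{An algorithm not knowing the law of the curves}

The scalar parameters of Algorithm~\ref{alg:known} can be found by search. The code is harder to find, since it has a coordinate for each dyadic interval and a fixed code can lose a factor $\log T$. We learn it by moving weight to the ages at which regret has been incurred.

The procedure $\textsc{Batch}(\sigma,\lambda,h)$ applies the rule $\sigma$ to successive new arms. It \emph{ends} immediately after the first pull at which the sum of $X-\lambda$ over its pulls is at least $h$. If this never happens, it runs until time $T$.

Put $L=\lceil\log_2T\rceil$ and $I=\lceil\log_2L\rceil$. After a batch with cutoff $n$, let $X(B)$ be the total loss that it observed at ages in the set $B$. For a dyadic interval $J\subseteq[n]$ with halves $J^-$ and $J^+$, set
\begin{equation}\label{eq:update}
Z(J^\pm)=\Big(X(J^\pm)-4\sqrt{LT/j(J)}\Big)_+,\qquad
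\tilde w_J=\frac{Z(J^-)Z(J^+)}{\sum_{J'\subseteq[n]}Z(J'^-)Z(J'^+)} .
\end{equation}
If the denominator is zero, set $\tilde w=0$. Roughly, $\tilde w$ is the law of the smallest dyadic interval containing two distinct ages drawn in proportion to their regret. It thus selects both a position and a scale.

\begin{algorithm}[ht]
\caption{Adaptive Coded Threshold Policy (halts after $T$ pulls)}\label{alg:main}
\begin{algorithmic}
\STATE Given: $T$
\FOR{$m=2^{L-1},2^{L-2},\dots,1$ (one \emph{phase} for each $m$)}
\STATE $\lambda\leftarrow100/\sqrt m$; \ $h\leftarrow\lambda T/(L(I+1))$
\FOR{$n=1,2,4,\dots,m$}
\STATE $w_J\leftarrow1/(12L\,j(J)^2)$ for $J\subseteq[n]$, and $w_J\leftarrow0$ otherwise
\FOR{$i=0,1,\dots,I$}
\STATE Run $\textsc{Batch}(\sigma(m,n,w),\lambda,h)$
\STATE If $i<I$, compute $\tilde w$ by \eqref{eq:update} and set $w\leftarrow w+2^{i-I}\tilde w/6$
\ENDFOR
\ENDFOR
\STATE Run $\textsc{Batch}(\sigma(m,T,w),\lambda,\lambda T)$, with the weights learned for $n=m$
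\ENDFOR
\STATE Pull new arms for any remaining time
\end{algorithmic}
\end{algorithm}

The initial weights sum to at most $1/6$ and the updates add at most $1/6$, so all the rules are well defined. Each step takes $O(T)$ arithmetic operations.

\begin{theorem}\label{thm:main}
In the sub-Gaussian model, the policy $\pi$ of Algorithm~\ref{alg:main} satisfies
\[
R_T^\pi(P)\le C\,\Phi_T(P)+C\sqrt T\log^3T\qquad\text{for every law }P.
\]
In the Gaussian model it therefore satisfies $R_T^\pi(P)\le C\,R_T^*(P)+C\sqrt T\log^3T$ for every $P$.
\end{theorem}

\begin{proof}[Proof sketch]
A phase costs $O(\lambda T)$. It suffices to show that a phase lasts until the horizon with probability at least $1/2$ once $\lambda T$ exceeds a large multiple of $\Phi_T+\sqrt T L^3$.

Fix a near-optimal cutoff and a near-optimal code, and let $\bar H$ be their expected cost per arm. Let $y_i$ be the expected regret per arm in batch $i$. If that batch ends, it has observed enough loss to locate the intervals that matter. Each interval then gets a weight that is at least a power of its share of the regret. Together with Kraft's inequality, this gives
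\[
y_{i+1}\le y_i/2+C(1+I-i)\bar H .
\]
Since $y_0=O(L\bar H)$, we obtain $y_I=O(\bar H)$. The rule is then efficient enough that either batch $I$ or the last batch of the phase is likely never to end. The details are in Appendix~\ref{app:main}.
\end{proof}

The next theorem shows that both an additive term and the direction of monotonicity are needed. Its proof is in Appendix~\ref{app:limits}.

\begin{theorem}\label{thm:limits}
Consider the Gaussian model.
\begin{enumerate}
\item[(i)] Let $1\le M\le cT$. If a policy satisfies $R_T^\pi(P)\le MR_T^*(P)+B$ for every law $P$ on gap curves, then $B\ge c\sqrt{T/M}$.
\item[(ii)] There is a finite family of laws on non-decreasing mean reward curves in $[0,1]$ such that each law has optimal regret at most $C\sqrt T\log^4T$, while every policy has regret at least $T/4$ on one of them.
\end{enumerate}
\end{theorem}

\section{Examples}

Theorems~\ref{thm:lower} and~\ref{thm:known} reduce finding the order of the optimal regret to a calculation. We write $\asymp$ for equality up to constant factors and $\Ent$ for Shannon entropy. The following results are proved in Appendix~\ref{app:examples}.

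\begin{corollary}\label{cor:examples}
Let $T\ge3$.
\begin{enumerate}
\item[(i)] \emph{Sudden failure.} With probability $q\le1/2$, an arm has gap $0$ forever. Otherwise its gap is $0$ before a random age $U\sim\nu$ and $1$ from age $U$ on. If $\nu(1)\ge1/2$ and $\nu$ is supported on $[n_0]$ with $n_0\le qT/\log T$, then
\[
R_T^*(P)\asymp\frac{1+\Ent(\nu)}{q}.
\]
\item[(ii)] \emph{Heterogeneous rates.} Let $\Delta_s=\min\{1,D+\varrho(s-1)\}$, where $D$ is uniform on $[0,1]$ and $\varrho$ is independent of $D$. Suppose $\PP(\varrho\le x)=x^\gamma$ on $[0,1]$, with $0<\gamma<1$. Then, with constants depending on $\gamma$,
\[
R_T^*(P)\asymp T^{(1+2\gamma)/(2+\gamma)}.
\]
\item[(iii)] \emph{A common rate.} Let $\Delta_s=\min\{1,D+\varrho(s-1)\}$ with $\varrho\in[0,1]$ fixed and $\PP(D\le x)=x^\beta$ on $[0,1]$, where $\beta>0$. Then
\[
R_T^*(P)\ge c\,(1-2^{-\beta})\max\{\varrho^{1/3}T,\sqrt T\}.
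\]
\end{enumerate}
\end{corollary}

Part (i) shows that the coding term in \eqref{eq:Gamma} is intrinsic to the problem. In part (ii) the maximum rotting rate is $1$, so a bound in terms of that rate is linear in $T$. Algorithm~\ref{alg:main} attains the exact sublinear order without knowing $\gamma$ or the form of the curves.

In part (iii) the total rotting is at most $V=\varrho T$, so the lower bound has order $\max\{V^{1/3}T^{2/3},\sqrt T\}$. For $\beta<1$ this matches the upper bound of \cite{KVY24} up to logarithms, whereas the lower bound given there is polynomially smaller. The faster rates of \cite{SK25} concern rewards in $[0,1]$, whose variance vanishes near the best mean.

\section{Conclusion}

For every law of rotting curves with Gaussian noise, one coding formula gives the optimal regret up to universal constants. One prior-free policy attains this value up to a constant factor and an additive $\tilde O(\sqrt T)$. The constants are large, and we have not optimized them. The best power of $\log T$ in the additive term remains open. Our policy uses the horizon and the upper bound $1$ on mean rewards, and it would be interesting to know what survives when regret is measured against an unknown best mean.

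\appendix
\section{Appendix}

\subsection{Preliminaries}

We record four standard facts in the forms that we need.

\begin{lemma}\label{lem:ville}
Let $\eta_s$ be conditionally $1$-sub-Gaussian and let $\epsilon_s\in\{-1,0,1\}$ be predictable. For $\theta,y>0$,
\[
\PP\Big(\exists t:\ \sum_{s\le t}\epsilon_s\eta_s\ge y+\frac\theta2\sum_{s\le t}\epsilon_s^2\Big)\le e^{-\theta y}.
\]
If $\sum_s\epsilon_s^2\le k$ always, then $\PP(\max_t|\sum_{s\le t}\epsilon_s\eta_s|\ge y)\le2e^{-y^2/(2k)}$.
\end{lemma}
\begin{proof}
Apply Ville's inequality to the exponential supermartingale. For the second claim, take $\theta=y/k$ and replace $y$ by $y/2$.
\end{proof}

\begin{lemma}\label{lem:chernoff}
Let $V$ be a sum of independent variables with values in $[0,M]$. Each of the events $V\ge2\E V+My$ and $V\le\E V/2-My$ has probability at most $e^{-y}$.
\end{lemma}
\begin{proof}
Use Markov's inequality for $e^{\pm V/M}$, with $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$.
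\end{proof}

A \emph{stopping rule} is a variable $\sigma\in\{0,\dots,T\}$ such that $\{\sigma\ge s\}$ is determined by $X_1,\dots,X_{s-1}$ and a random seed independent of the arm. For a real sequence $v$, let $\PP_v$ be the law under which the $X_s$ are independent $N(v_s,1)$.

\begin{lemma}\label{lem:change}
Let $\sigma$ be a stopping rule and $p_s=\PP_0(\sigma\ge s)$. Then
\[
\Big(\sqrt{p_s}-\sqrt{\PP_v(\sigma\ge s)}\Big)^2\le\frac12\sum_{u<s}v_u^2p_u,
\qquad\text{and so}\qquad
\PP_v(\sigma\ge s)\le2p_s+\sum_{u<s}v_u^2p_u .
\]
\end{lemma}
\begin{proof}
The seed and the first $\sigma\wedge(s-1)$ observations determine $\{\sigma\ge s\}$. By the chain rule, $\mathrm{KL}(\PP_0\|\PP_v)$ on these data equals $\frac12\sum_{u<s}v_u^2p_u$. Now use data processing and $(\sqrt p-\sqrt q)^2\le\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))$.
\end{proof}

\begin{lemma}\label{lem:wald}
Applying a stopping rule with $1\le\sigma\le T$ to successive new arms gives regret at most $2T\,\E S_\sigma/\E\sigma$ over $T$ steps.
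\end{lemma}
\begin{proof}
Let $K$ arms be started by time $T$, and let the last one finish. The total number of pulls is at most $2T$. By Wald's identity, $\E K\,\E\sigma\le2T$ and the regret is at most $\E K\,\E S_\sigma$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We begin with two deterministic lemmas.

\begin{lemma}\label{lem:witness}
If $\Delta_t>0$, there is a witness $J$ with $\min J\ge t$ and $\sqrt{|J|}\le S_{\max J}-S_{t-1}\le16/\Delta_t$.
\end{lemma}
\begin{proof}
The first inequality holds for every witness with $\min J\ge t$. For the second, we show by induction on $k\ge1$ that if $\Delta_t\ge2^{-k}$, some such witness has $S_{\max J}-S_{t-1}\le8\cdot2^k$.

Let $J$ be the first dyadic interval of length $4^k$ with $\min J\ge t$. It is a witness, and $\max J-t+1\le2\cdot4^k$. If $\Delta_{\max J}\le2^{1-k}$, which always holds for $k=1$, then $S_{\max J}-S_{t-1}\le4\cdot2^k$. Otherwise let $t'\ge t$ be the first age with $\Delta_{t'}>2^{1-k}$. Ages $t,\dots,t'-1$ contribute at most $4\cdot2^k$, and the induction hypothesis at $t'$ adds at most $8\cdot2^{k-1}$.

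Finally, the least $k\ge1$ with $2^{-k}\le\Delta_t$ satisfies $2^k\le2/\Delta_t$.
\end{proof}

\begin{lemma}\label{lem:default}
For each $\lambda\in(0,1)$ there is a code $\bar a$ with $\sum_Je^{-\bar a_J}\le1/2$ such that every gap curve satisfies $\Gamma_{T,\bar a}(\Delta)\le C(\lambda(N_\lambda\wedge T)+1/\lambda)$.
\end{lemma}
\begin{proof}
Put $\bar a_J=\log(8j(J)^2)+\log(256/(\lambda^2|J|))$ when $|J|\le256/\lambda^2$, and $\bar a_J=\infty$ otherwise. Summing over positions and lengths gives $\sum_Je^{-\bar a_J}\le1/2$.

Write $N=N_\lambda$. If $N\ge T$, then $S_T\le\lambda T$. Otherwise Lemma~\ref{lem:witness} at $t=N+1$ gives a witness with $\sqrt{|J|}\le S_{\max J}-S_N\le16/\lambda$. Since gaps after age $N$ exceed $\lambda$, we also have $\max J\le N+16/\lambda^2$. Using $\log y\le\sqrt y$ and $\sqrt N\le\lambda N+1/\lambda$, we get
\[
\bar a_J\sqrt{|J|}\le3\sqrt{|J|}+2\sqrt{\max J}+16/\lambda\le C(\lambda N+1/\lambda).
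\]
Adding $S_{\max J}\le\lambda N+16/\lambda$ proves the claim.
\end{proof}

\textbf{Reduction to one arm.} Fix a policy with regret $R$. If $R\ge T/8$, then $\Phi_T\le2T\le16R$. It therefore suffices to prove that $\Phi_T\le C\lambda T$ for every $\lambda\in(0,1/4]$ with $R\le\lambda T/2$.

Draw $T$ arms in advance and let the policy take its new arms in this order. Choose one of them uniformly and independently, and let $\sigma$ be the number of times it is pulled. This is a stopping rule. Its seed consists of the chosen index, the randomness of the policy, and the loss sequences of the other arms. We have $\E\sigma=1$ and $\E S_\sigma=R/T\le\lambda/2$. Pulls after age $N_\lambda$ have gap greater than $\lambda$, so
\begin{equation}\label{eq:single}
\E[\sigma\wedge N_\lambda]\ge1/2,\qquad \E S_\sigma\le\lambda\,\E[\sigma\wedge N_\lambda].
\end{equation}

Let $p_s=\PP_0(\sigma\ge s)$. For $k\ge0$, let $n_k\in\{0,\dots,T\}$ be the number of ages with $p_s>2^{-k-1}$. Age $s$ belongs to \emph{epoch} $k$ if $2^{-k-1}<p_s\le2^{-k}$. Summing a geometric series gives
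\begin{equation}\label{eq:layers}
p_s\le\sum_{k:\,n_k\ge s}2^{-k}\le4p_s .
\end{equation}

\textbf{Detection.} A curve $\Delta$ is \emph{detected} at the first age $t\le T$ with $\PP_\Delta(\sigma\ge t)<p_t/8$. If there is no such age, put $t=T+1$. In either case,
\begin{equation}\label{eq:W}
W(\Delta):=\sum_{s<t}\Delta_sp_s\le8\,\E_\Delta S_\sigma .
\end{equation}
Suppose that $\Delta$ is detected in epoch $k$, and put $b=2^kW(\Delta)$. Then $S_{t-1}\le2b$. By monotonicity and Lemma~\ref{lem:change},
\[
\Delta_tW(\Delta)\ge\sum_{s<t}\Delta_s^2p_s\ge2(1-8^{-1/2})^2p_t\ge2^{-k}/3,
\]
so $1/\Delta_t\le3b$. Attach to $\Delta$ a witness $J$ given by Lemma~\ref{lem:witness} at age $t$. It satisfies
\begin{equation}\label{eq:attached}
t\le\min J,\qquad\Delta_t\le16/\sqrt{|J|},\qquad\sqrt{|J|}\le S_{\max J}\le50b .
\end{equation}
We call $50b/\sqrt{|J|}\ge1$ the \emph{size} of $\Delta$.

\begin{lemma}[Kraft inequality for stopping rules]\label{lem:kraft}
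There is a universal $C_1$ such that, for every $k\ge0$ and $A\ge1$, at most $e^{C_1A}$ distinct intervals are attached to curves of size at most $A$ detected in epoch $k$.
\end{lemma}
\begin{proof}
Take such curves $\Delta^1,\dots,\Delta^K$ with distinct intervals $J_1,\dots,J_K$. Let $t_i$ and $b_i$ be as above, and put $\ell_i=|J_i|$ and $x_i=\max J_i$. Define
\[
v^i_s=\Delta^i_s\mathbf 1(s<t_i),\qquad\kappa_{ij}=2^k\sum_sv^i_sv^j_sp_s .
\]

\emph{Few pairs overlap.} By \eqref{eq:attached}, $\kappa_{ij}\le16b_i/\sqrt{\ell_j}\le A\sqrt{\ell_i/\ell_j}$. If $x_i<x_j$, monotonicity gives, for every $s\le x_i$,
\[
v^j_s\le\Delta^j_{x_i}\le\frac{S^j_{x_j}}{x_j-x_i}\le\frac{A\sqrt{\ell_j}}{x_j-x_i}.
\]
Since $v^i$ vanishes after $x_i$ and $b_i\le A\sqrt{\ell_i}$, symmetry yields
\begin{equation}\label{eq:overlap}
\kappa_{ij}\le\min\Big\{A\sqrt{\ell_i/\ell_j},\ A\sqrt{\ell_j/\ell_i},\ \frac{A^2\sqrt{\ell_i\ell_j}}{|x_i-x_j|}\Big\}\le A .
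\end{equation}
Fix $i$ and $\theta\in(0,1)$. If $\kappa_{ij}>\theta$, there are at most $1+4\log_2(A/\theta)$ possible values of $\ell_j$. For each of them, $x_j$ is a multiple of $\ell_j$ within distance $\ell_jA^3/\theta^2$ of $x_i$. So there are at most $CA^4/\theta^3$ such indices $j$, and
\begin{equation}\label{eq:avgup}
\bar\kappa:=K^{-2}\sum_{i,j}\kappa_{ij}\le\theta+\frac{CA^5}{\theta^3K}.
\end{equation}

\emph{Detection forces overlap.} Let $\Lambda_i=\exp\big(\sum_{s\le\sigma}(v^i_sX_s-(v^i_s)^2/2)\big)$ be the stopped likelihood ratio. Summing the expected increments of the product of two likelihood ratios gives
\[
\E_0[\Lambda_i\Lambda_j]-1=\sum_s\big(e^{v^i_sv^j_s}-1\big)\exp\Big(\sum_{u<s}v^i_uv^j_u\Big)\PP_{v^i+v^j}(\sigma\ge s).
\]
Only ages $s<t_i\wedge t_j$ contribute, and they have $p_s>2^{-k-1}$. Hence $\sum_uv^i_uv^j_u\le2\kappa_{ij}\le2A$. For these ages, Lemma~\ref{lem:change} and \eqref{eq:overlap} give
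\[
\PP_{v^i+v^j}(\sigma\ge s)\le2p_s+2^{-k}(\kappa_{ii}+2\kappa_{ij}+\kappa_{jj})\le10Ap_s .
\]
As $e^x-1\le2x$ on $[0,1]$, the average $\bar\Lambda=K^{-1}\sum_i\Lambda_i$ satisfies
\[
\E_0(\bar\Lambda-1)^2\le20Ae^{2A}\,2^{-k}\bar\kappa .
\]
Let $F=\{\sigma\ge n_k\}$. Since $n_k\ge t_i$, we have $2^{-k-1}<\PP_0(F)\le2^{-k}$ and
\[
\E_0[\Lambda_i\mathbf 1_F]=\PP_{v^i}(F)\le\PP_{v^i}(\sigma\ge t_i)=\PP_{\Delta^i}(\sigma\ge t_i)<2^{-k}/8 .
\]
Thus $\E_0[(1-\bar\Lambda)\mathbf 1_F]\ge\frac38\,2^{-k}$, and the Cauchy--Schwarz inequality gives $\bar\kappa\ge1/(160Ae^{2A})$. Taking $\theta=1/(320Ae^{2A})$ in \eqref{eq:avgup}, we conclude that $K\le CA^5/\theta^4\le e^{C_1A}$.
\end{proof}

\textbf{Constructing codes.} Let $A_r(J)$ be the least integer $A\ge1$ such that $J$ is attached to a curve of size at most $A$ detected in epoch $r$. Put $A_r(J)=\infty$ if there is none. Define
\[
a^k_J=\min_{0\le r\le k}\big\{(C_1+2)A_r(J)+k-r\big\}.
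\]
By Lemma~\ref{lem:kraft}, $\sum_Je^{-a^k_J}\le\sum_{d\ge0}e^{-d}\sum_{A\ge1}e^{-2A}\le1/2$. If $\Delta$ is detected in an epoch $r\le k$, then \eqref{eq:attached} gives, for every $n$,
\begin{equation}\label{eq:coded}
\Gamma_{n,a^k}(\Delta)\le C\,2^r(1+k-r)\,W(\Delta).
\end{equation}
If $\Delta$ is not detected in any epoch up to $k$, then $n_k<t$, and we use $\Gamma_{n_k,a^k}(\Delta)\le S_{n_k}$. By \eqref{eq:layers}, the sum of $2^{-k}S_{n_k}$ over these $k$ is at most $4W(\Delta)$. Hence every curve satisfies
\begin{equation}\label{eq:mixture}
\sum_{k\ge0}2^{-k}\,\Gamma_{n_k,a^k}(\Delta)\le C\,W(\Delta).
\end{equation}

\textbf{Counting useful pulls.} The rule may keep an arm with small gaps for longer than it keeps the zero curve. We account for this by one further term, with cutoff $T$. Put
\[
m=\lfloor1/(4\lambda^2)\rfloor,\qquad\bar p=\lambda^2\sum_{s\le m}p_s,\qquad
Q(\Delta)=\sum_{s\le N_\lambda}p_s+\bar p\,(N_\lambda\wedge T).
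\]
Since $1/8\le\lambda^2m\le1/4$, we have $0<\bar p\le1/4$ and $p_m\le8\bar p$. For $s\le N_\lambda$, Lemma~\ref{lem:change} gives
\[
\PP_\Delta(\sigma\ge s)\le\PP_\Delta(\sigma\ge s\wedge m)\le2p_{s\wedge m}+\bar p\le2p_s+17\bar p .
\]
Therefore $\E[\sigma\wedge N_\lambda]\le17\,\E Q$. By \eqref{eq:single} and \eqref{eq:W},
\begin{equation}\label{eq:WQ}
\E Q>0,\qquad\E W\le136\,\lambda\,\E Q .
\end{equation}

Choose $k$ with $2^{-k-1}\le\bar p<2^{-k}$. Let $a'=\min\{a^k,\bar a\}$, with $\bar a$ from Lemma~\ref{lem:default}. This is a code. We claim that every curve satisfies
\begin{equation}\label{eq:long}
\bar p\,\Gamma_{T,a'}(\Delta)\le C\big(W(\Delta)+\lambda Q(\Delta)\big).
\end{equation}
For curves detected in an epoch up to $k$, this follows from \eqref{eq:coded}. For the others, $n_k<t$. Ages after $n_k$ have $p_s\le\bar p$, so they contribute at most $\bar p/4$ to the sum defining $\bar p$. Consequently
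\[
\frac{\bar p}\lambda\le\frac43\lambda\sum_{s\le n_k}p_s\le\frac43\Big(W(\Delta)+\lambda\sum_{s\le N_\lambda}p_s\Big),
\]
where we used $\lambda<\Delta_s$ for $s>N_\lambda$. Lemma~\ref{lem:default} now gives \eqref{eq:long}.

\textbf{End of the proof.} Add \eqref{eq:mixture} and \eqref{eq:long} and take expectations. By \eqref{eq:WQ} and \eqref{eq:layers},
\[
\sum_k2^{-k}H_{n_k}+\bar pH_T\le C\lambda\,\E Q\le C\lambda\Big(\sum_k2^{-k}\E[N_\lambda\wedge n_k]+\bar p\,\E[N_\lambda\wedge T]\Big).
\]
The right side is positive and finite. So some $n\in[T]$ has $\E[N_\lambda\wedge n]>0$ and $H_n\le C\lambda\,\E[N_\lambda\wedge n]$. This gives $\Phi_T\le C\lambda T$. \qed

\subsection{Proof of Theorem~\ref{thm:known}}\label{app:known}

Fix a cutoff $n$ and a code $a$. If $\Gamma_{n,a}(\Delta)<S_n$, the infimum in \eqref{eq:Gamma} is attained by a witness contained in $[n]$. Let $J(\Delta)$ be the first minimizer in a fixed enumeration. Otherwise leave $J(\Delta)$ undefined. For a rule $\sigma$, put
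\begin{equation}\label{eq:mu}
\mu_J=\sqrt{|J|}\;\PP\big(J(\Delta)=J,\ \sigma\ge\max J\big).
\end{equation}
Since a witness has $S_{\max J}\ge\sqrt{|J|}$,
\begin{equation}\label{eq:mubound}
\mu_J\le\E S_\sigma,\qquad\sum_J\mu_J(1+a_J)\le\E\,\Gamma_{n,a}.
\end{equation}
Here and below, sums weighted by $\mu_J$ run over the intervals with $\mu_J>0$.

\begin{lemma}\label{lem:rule}
Let $\sigma=\sigma(m,n,w)$.
\begin{enumerate}
\item[(a)] If $\delta\le1/(4\sqrt m)$, then $\E\sigma\ge\E[N_\delta\wedge n]/2$.
\item[(b)] $\E[S_\sigma-S_{\sigma\wedge m}]\le9\,\E\sigma/\sqrt m$.
\item[(c)] If $n\le m$, then $\E S_\sigma\le\E\,\Gamma_{n,a}+20\sum_J\mu_J\log(1/w_J)$.
\item[(d)] If $n\le m$, then $\PP(S_\sigma>(8+2y)\sqrt m)\le e^{-y}$ for all $y>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), condition on $\Delta$. Every test $(u,g,\alpha)$ of the rule has $g\ge4\delta$. If it fires at an age $t\le N_\delta$, then $\sum_{u<s\le t}\eta_s\ge2\alpha/g+g(t-u)/4$. By Lemma~\ref{lem:ville} with $\theta=g/2$, this has probability at most $e^{-\alpha}$. These probabilities sum to at most $2e^{-3}+1/3<1/2$.

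For the other parts, fix a test $(u,g,\alpha)$ and put
\[
Y=\sup_{t\ge u}\sum_{u<s\le t}(-\eta_s-g/4).
\]
Given $\Delta$ and the first $u$ observations, Lemma~\ref{lem:ville} gives $\PP(Y>y)\le e^{-gy/2}$. So $Y$ has conditional mean at most $2/g$. On $\{\sigma>u\}$, the test has not fired by age $\sigma-1$. Also $\Delta_\sigma\le1\le1/g$. Therefore, on this event,
\begin{equation}\label{eq:path}
S_\sigma-S_u\le\frac{2\alpha+1}g+Y+\frac34g(\sigma-u).
\end{equation}
For the first guard, \eqref{eq:path} gives (d). For the second guard it gives
\[
\E[S_\sigma-S_{\sigma\wedge m}]\le9\sqrt m\,\PP(\sigma>m)+\frac{3}{4\sqrt m}\E(\sigma-m)_+,
\]
which implies (b).

For (c), suppose that $J(\Delta)=J$, and take the test of $J$. All gaps after $u=\max J$ are at least $g=|J|^{-1/2}$, so the last term of \eqref{eq:path} is at most $\frac34(S_\sigma-S_u)$. As $\alpha=\log(1/w_J)\ge1$,
\[
\E[(S_\sigma-S_u)_+\mid\Delta]\le4(2\alpha+3)\sqrt{|J|}\;\PP(\sigma>u\mid\Delta)\le20\alpha\sqrt{|J|}\;\PP(\sigma\ge u\mid\Delta).
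\]
Moreover $S_u\le\Gamma_{n,a}(\Delta)$. If $J(\Delta)$ is undefined, then $S_\sigma\le S_n=\Gamma_{n,a}(\Delta)$. Taking expectations proves (c).
\end{proof}

Now let $\sigma$ be the rule of Algorithm~\ref{alg:known}. We have $\sigma\wedge m=\sigma(m,n\wedge m,w)$, and $\Gamma_{n,a}$ is non-decreasing in $n$. Lemma~\ref{lem:rule}(c) and \eqref{eq:mubound}, applied with cutoff $n\wedge m$, give $\E S_{\sigma\wedge m}\le C\,\E\,\Gamma_{n,a}$. Since $1/\sqrt m\le6\delta$, part (b) gives
\[
\E S_\sigma\le C\,\E\,\Gamma_{n,a}+54\,\delta\,\E\sigma .
\]
Part (a) and Lemma~\ref{lem:wald} yield the stated regret bound. For $\delta>1/4$, every policy has regret at most $4\delta T$. Taking the infimum over $\delta$, $n$ and $a$ gives $R_T^*\le C\Phi_T$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We may assume that $T$ exceeds any fixed universal constant. Let $C_*\ge400$ be a large universal constant. Until the last step of the proof, the constants $C$ do not depend on $C_*$. Call a phase \emph{good} if
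\[
\lambda\ge\lambda_*:=C_*\big(\Phi_T/T+L^3/\sqrt T\big).
\]
We show that a good phase, once started, is completed with conditional probability at most $1/2$.

Fix a good phase. Since $I+1\le3\sqrt L$, its parameters satisfy
\begin{equation}\label{eq:scales}
\sqrt m\le\sqrt T/L^3,\qquad h\ge(C_*/3)L^{3/2}\sqrt T .
\end{equation}
By the definition of $\Phi_T$, there are $\delta>0$, $n_0\in[T]$ and a code $a$ with
\[
\delta+\frac{\E\,\Gamma_{n_0,a}}{\E[N_\delta\wedge n_0]}\le\frac\lambda{C_*}.
\]
In particular $\delta\le1/(4\sqrt m)$. Let $n$ be the largest power of two not exceeding $n_0\wedge m$, and put
\begin{equation}\label{eq:Hbar}
\bar H:=\E\,\Gamma_{n,a}\le(\lambda/C_*)\,\E[N_\delta\wedge n_0].
\end{equation}
Define $J(\Delta)$ and $\mu_J$ with respect to this pair $(n,a)$. We follow the $I+1$ batches of the inner loop with cutoff $n$.

\textbf{Concentration within a batch.} Condition on the history before batch $i$. Let $\sigma$ be its rule, put $y=\E S_\sigma$, and let $\mu_J$ be as in \eqref{eq:mu}. Suppose the batch starts $K$ arms and makes $\tau$ pulls. Let $G(B)$ be the sum of the gaps of its pulls at ages in $B$, and let $G$ be the sum over all its pulls. Call the batch \emph{regular} if the following hold for all dyadic $J\subseteq[n]$:
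\begin{align}
&G\le2Ky+C\sqrt T,\qquad\lambda\tau\ge\lambda K\,\E\sigma/2-C\sqrt T,\label{eq:r1}\\
&G(J^\pm)\ge K\mu_J/4-CL\sqrt{T/j(J)},\label{eq:r2}\\
&|X(J^\pm)-G(J^\pm)|\le4\sqrt{LT/j(J)},\qquad|X([n])-G|\le4\sqrt{LT}.\label{eq:r3}
\end{align}

\begin{lemma}\label{lem:regular}
The batch is regular with conditional probability at least $1-CT^{-3}$.
\end{lemma}
\begin{proof}
Generate $T$ independent arms and run $\sigma$ to completion on each. The batch uses an initial segment of these runs, of which only the last can be incomplete. By Lemma~\ref{lem:rule}(d), all the runs have $S_\sigma\le18L\sqrt m$, except with probability $Te^{-5L}$.

Apply Lemma~\ref{lem:chernoff} with deviation parameter $5L$ to the first $k$ runs, for every $k\le T$ and each of the variables
\[
S_\sigma\wedge18L\sqrt m,\qquad\sigma\in[0,m],\qquad\mathbf 1\big(J(\Delta)=J,\ \sigma\ge\max J\big).
\]
There are at most $T$ intervals $J$, so the total failure probability is at most $CT^2e^{-5L}\le CT^{-3}$.

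The first two variables give $G\le2Ky+CL^2\sqrt m$ and $\tau\ge K\E\sigma/2-CLm$. Since $\lambda m=100\sqrt m$, \eqref{eq:scales} yields \eqref{eq:r1}. The third shows that at least $K\mu_J/(2\sqrt{|J|})-CL$ arms of the batch have $J$ as a witness and are pulled throughout $J$. Each contributes at least $\sqrt{|J|}/2$ to each of $G(J^-)$ and $G(J^+)$. As $|J|\le T/j(J)$, this gives \eqref{eq:r2}.

Each of the $j(J)-1$ earlier dyadic intervals of length $|J|$ receives at least as many pulls as $J$. So at most $T/j(J)$ pulls have age in $J$. Lemma~\ref{lem:ville} shows that each inequality in \eqref{eq:r3} fails with probability at most $2e^{-8L}$.
\end{proof}

\begin{lemma}\label{lem:learn}
Suppose that batch $i$ is regular and ends. Then $y>\lambda\,\E\sigma/4$. If $i<I$, the updated weights $w'$ also satisfy
\[
w'_J\ge\frac{2^{i-I}}{3456}\Big(\frac{\mu_J}y\Big)^4\qquad\text{for all }J\subseteq[n].
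\]
\end{lemma}
\begin{proof}
Since the batch ends, $X([n])\ge h+\lambda\tau$. By \eqref{eq:r1}, \eqref{eq:r3} and \eqref{eq:scales}, for $C_*$ large,
\[
2Ky\ge h/2+\lambda\tau .
\]
In particular $Ky\ge h/4$. Using \eqref{eq:r1} again, we get $G\le3Ky$ and $2Ky>\lambda K\,\E\sigma/2$. The latter is the first claim.

Put $x=\mu_J/y\le1$ and $j=j(J)$. If $x\le(Lj)^{-1/2}$, the initial weight is already large enough, since $1/(12Lj^2)\ge x^4/12$. Otherwise
\[
K\mu_J\ge\frac h{4\sqrt{Lj}}\ge\frac{C_*}{12}L\sqrt{T/j},
\]
and \eqref{eq:r2} and \eqref{eq:r3} give $Z(J^\pm)\ge K\mu_J/8$ for $C_*$ large.

By \eqref{eq:r3}, $Z(J'^\pm)\le G(J'^\pm)$ for every $J'$. Any two distinct ages lie in opposite halves of exactly one dyadic interval. So the denominator in \eqref{eq:update} is at most $G^2\le9K^2y^2$. Hence $\tilde w_J\ge x^2/576$, which proves the second claim.
\end{proof}

\textbf{The learned weights are near-optimal.} Suppose that batches $0,\dots,I-1$ are regular and end. Let $y_i$ be the value of $y$ in batch $i$. Lemma~\ref{lem:rule}(c) and \eqref{eq:mubound} give $y_0\le CL\bar H$.

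Raising the weights can only make the rule stop earlier, so each $\mu_J$ is non-increasing in $i$. Let $\mu_J$ denote its value in batch $i$. Lemma~\ref{lem:rule}(c), Lemma~\ref{lem:learn} and \eqref{eq:mubound} give
\[
y_{i+1}\le\bar H+20\sum_J\mu_J\log\frac1{w'_J}\le C(1+I-i)\bar H+80\sum_J\mu_J\log\frac{y_i}{\mu_J}.
\]
The inequality $\log z\le z$, with $z=y_ie^{-a_J}/(160\mu_J)$, gives
\[
\mu_J\log\frac{y_i}{\mu_J}\le\mu_J(a_J+\log160)+\frac{y_ie^{-a_J}}{160}.
\]
Summing over $J$, and using \eqref{eq:mubound} and Kraft's inequality, we obtain
\[
y_{i+1}\le y_i/2+C(1+I-i)\bar H .
\]
Since $2^I\ge L$, it follows that
\begin{equation}\label{eq:final}
y_I\le2^{-I}CL\bar H+C\bar H\sum_{d\ge1}(1+d)2^{1-d}\le C\bar H .
\end{equation}

By Lemma~\ref{lem:regular}, the probability that one of the $I+1$ batches is started and is irregular is at most $1/20$. We now consider two cases.

\textbf{Case $n_0\le m$.} Here $n>n_0/2$. By Lemma~\ref{lem:rule}(a), the rule of batch $I$ has $\E\sigma\ge\E[N_\delta\wedge n_0]/4$. By \eqref{eq:Hbar} and \eqref{eq:final}, $y_I\le\lambda\,\E\sigma/4$ for $C_*$ large. Lemma~\ref{lem:learn} then shows that batch $I$ cannot both be regular and end. So the phase is completed with probability at most $1/20$.

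\textbf{Case $n_0>m$.} Here $n=m$. Let $\sigma'$ be the rule of the last batch of the phase, so that $\sigma'\wedge m$ is the rule of batch $I$. Lemma~\ref{lem:rule}(a) gives $\E\sigma'\ge\E[N_\delta\wedge n_0]/2$. By Lemma~\ref{lem:rule}(b), \eqref{eq:Hbar} and \eqref{eq:final},
\[
\E S_{\sigma'}\le y_I+0.09\,\lambda\,\E\sigma'\le0.1\,\lambda\,\E\sigma'
\]
for $C_*$ large. By Lemma~\ref{lem:wald}, running this rule for $T$ steps has regret at most $0.2\lambda T$.

The last batch can end only if its observed loss reaches $\lambda T$. Then either its gaps or its noise terms sum to at least $\lambda T/2$. The first event has probability at most $0.4$ by Markov's inequality. The second has probability at most $2e^{-\lambda^2T/8}\le1/20$ by Lemma~\ref{lem:ville}. So the phase is completed with probability at most $1/20+0.4+1/20=1/2$.

\textbf{Summing over phases.} The observed loss of a batch is at most $\lambda$ times its duration, plus its threshold, plus the positive part of its last observation. The thresholds in a phase sum to at most $2\lambda T$, and the durations sum to at most $T$. There are at most $CL^3$ batches in all, and the largest positive part of an observation has mean at most $C\sqrt L$. Any time after the last phase costs at most $T$, which is less than $\lambda T$ for that phase.

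The noise terms are martingale differences, so the regret incurred during the phases equals their expected observed loss. Therefore
\[
R_T^\pi(P)\le4T\sum_{\text{phases}}\lambda\,\PP(\text{the phase starts})+CL^4 .
\]
The first phase has $\lambda\le142/\sqrt T<\lambda_*$, and $\lambda$ grows by a factor $\sqrt2$ from each phase to the next. The phases that are not good thus contribute at most $C\lambda_*$ to the sum. The $r$-th good phase has $\lambda\le2^{r/2}\lambda_*$ and starts with probability at most $2^{1-r}$. So the whole sum is at most $C\lambda_*$.

This proves the first bound of the theorem. The second follows from Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}

\textbf{Part (i).} Let $c_0\le1/2$ be a small universal constant and assume $M\le c_0T$. Put $q=c_0/M$ and $\varepsilon=1/(4\sqrt{qT})\le1/4$. Consider two laws:
\begin{itemize}
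\item Under $P_1$, every arm has $\Delta_1=0$ and $\Delta_s=1/(4\sqrt T)$ for $s\ge2$.
\item Under $P_2$, an arm has constant gap $\varepsilon$ with probability $q$, and constant gap $0$ otherwise.
\end{itemize}
Pulling only new arms shows that $R_T^*(P_1)=0$. For $P_2$, give code length zero to a dyadic interval $[\ell]$ with $\varepsilon^{-2}\le\ell\le2\varepsilon^{-2}$. Then $H_T(P_2)\le2q/\varepsilon$. Theorem~\ref{thm:known}, with $n=T$ and $\delta\to0$, gives $R_T^*(P_2)\le Cq\sqrt{qT}$.

Compare the history of any policy under each law with its history when all gaps are zero. The divergence from the latter is at most $1/32$ for $P_1$. For $P_2$ it is at most $q\varepsilon^2T/2=1/32$, by convexity of divergence over the assignment of gaps to arms. By Pinsker's inequality, the histories under $P_1$ and $P_2$ are within total variation distance $1/4$.

Let $K$ be the number of arms used. Either $K\le T/2$ has probability at least $3/8$ under $P_1$, or $K>T/2$ has probability at least $3/8$ under $P_2$. The regret is $\E(T-K)/(4\sqrt T)$ under $P_1$, and at least $q\varepsilon\,\E K$ under $P_2$. So one of the two regrets is at least $\frac3{64}\sqrt{qT}$. It follows that $B\ge(\frac3{64}-Cc_0)\sqrt{qT}$, which proves (i) for small $c_0$.

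\textbf{Part (ii).} Put $r=\lceil\log_2(2\sqrt T)\rceil$, $\ell=\lceil256r^2\log T\rceil$ and $n=\lceil\sqrt T\rceil$. For $z\in\{0,1\}^r$, define $P_z$ as follows. Each arm has a uniform label $x\in\{0,1\}^r$. For $k\in[r]$, its gap during the $k$-th block of $\ell$ pulls is $1-(2k-x_k)/(4r)$. Its gap is $1/2$ for the next $n$ pulls. After that, its gap is $0$ if $x=z$ and $1/2$ otherwise. All mean reward curves are non-decreasing.

A policy that knows $z$ decodes labels from block averages and keeps the first arm whose label is $z$. Each bit is misread with probability at most $e^{-\ell/(128r^2)}\le T^{-2}$, and at most $T$ bits are read. Its regret is thus at most $2^rr\ell+n+1\le C\sqrt T\log^4T$.

Now run any policy in a reference model in which every arm keeps gap $1/2$ after its first $r\ell$ pulls. At most $\sqrt T$ arms receive more than $r\ell+n$ pulls. Draw $z$ uniformly and independently. With probability at least $1/2$, none of these arms has label $z$. On that event, the run under $P_z$ with the same labels, noise and internal randomness is identical to the reference run, and all its gaps are at least $1/2$. The regret averaged over $z$ is therefore at least $T/4$. \qed

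\subsection{Proof of Corollary~\ref{cor:examples}}\label{app:examples}

By Theorems~\ref{thm:lower} and~\ref{thm:known}, it suffices to estimate $\Phi_T$. Note that $H_n\ge\E\Delta_1$ for all $n\ge1$.

\textbf{Part (i).} Let $J_U$ be the first dyadic interval of length $2$ with $\min J_U\ge U$, and put $a_J=-\log\PP(J_U=J)$. This code gives $H_T\le3+\sqrt2\,\Ent(\nu)$. Since $\E[N_\delta\wedge T]\ge qT$, letting $\delta\to0$ proves the upper bound.

For the lower bound, we have $H_n\ge1/4$ and $1+\Ent(\nu)\le2\log T$. Any choice with $\delta\ge1$ or $n<n_0$ gives a value of at least $T/(4n_0)\ge\log T/(4q)$, which suffices. So let $\delta<1$ and $n\ge n_0$. Then $\E[N_\delta\wedge n]\le qT+n_0\le2qT$.

Fix a code, and let $f(u)$ be the value of $\Gamma_{n,a}$ on the curve that fails at age $u$. Then
\[
\sum_{u\le n_0}e^{-f(u)}\le\sum_{u\le n}e^{-(n-u+1)}+\sum_Je^{-a_J}\sum_{u\le\min J}e^{-(\max J-u+1)}\le\frac{1+e^{-1}}{e-1}<1 .
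\]
Gibbs' inequality gives $\E f(U)\ge\Ent(\nu)$. Hence $H_n\ge\max\{1/4,\Ent(\nu)/2\}$, and the lower bound follows.

\textbf{Part (ii).} For $k\ge1$, give code length $k$ to $J_k=\{2^k+1,\dots,2^{k+1}\}$. Suppose that $J_k$ is the first of these intervals to be a witness, with $k\ge2$. Then $D+\varrho2^{k-1}<2^{-(k-1)/2}$. This event has probability at most $C2^{-(1+3\gamma)k/2}$, and it implies $\Gamma_{T,a}\le Ck2^{k/2}$. If $J_1$ is a witness, then $\Gamma_{T,a}\le C$. Summing over $k$ shows that $1/2\le H_n\le C_\gamma$ for all $n\in[T]$. Thus $n=T$ is optimal up to constants.

For $\delta<1$,
\[
\E[N_\delta\wedge T]=\sum_{s=0}^{T-1}\PP(D+\varrho s\le\delta)\asymp\delta+\delta^{1+\gamma}T^{1-\gamma}.
\]
The increasing function $\delta$ and the decreasing function $1/\E[N_\delta\wedge T]$ have the same order at $\delta=T^{-(1-\gamma)/(2+\gamma)}$. This gives $\Phi_T\asymp T^{(1+2\gamma)/(2+\gamma)}$.

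\textbf{Part (iii).} Put $\varepsilon=\max\{\varrho^{1/3},T^{-1/2}\}$. It suffices to consider $\delta<\varepsilon$. Then $N_\delta=0$ unless $D\le\varepsilon$, and $N_\delta\wedge n\le2(n\wedge\varepsilon^{-2})$ for $n\le T$. Hence
\[
\E[N_\delta\wedge n]\le2\varepsilon^\beta(n\wedge\varepsilon^{-2}).
\]
Consider an arm with $D\in[\varepsilon/2,\varepsilon]$, which has probability $(1-2^{-\beta})\varepsilon^\beta$. It has $S_n\ge\varepsilon n/2$. Each of its witnesses satisfies $S_{\max J}\ge1/(2\varepsilon)$. Indeed, either $\max J\ge\varepsilon^{-2}$, or $\Delta_{\min J}\le2\varepsilon$ and hence $\sqrt{|J|}\ge1/(2\varepsilon)$. Therefore
\[
H_n\ge(1-2^{-\beta})\,\varepsilon^\beta\,\frac\varepsilon2\,(n\wedge\varepsilon^{-2}),
\]
and $\Phi_T\ge(1-2^{-\beta})\varepsilon T/4$. \qed

\end{document}
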